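# LEARNING-AUGMENTED SUBADDITIVE OPTIMIZATION WITH NOISY SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many online problems become easier when requests come from independent distributions and the algorithm sees one sample from each. The cost of noise in these samples is understood for facility location and, in a related model, for several other covering problems. We determine it for *every subadditive online problem*, including load balancing, congestion minimization, bin packing and coloring. Let $\alpha$ be the optimal competitive ratio with a clean sample, and let $\rho(\ell)$ be the optimal worst-case ratio on $\ell$ requests. Under distributional error $\ell$, or $\ell$ adaptive deletions, the optimal ratio is $\Theta(\alpha+\rho(\ell))$. The algorithm is a black-box reduction that does not know $\ell$. It rests on an online, single-sample analogue of a concentration inequality of Talagrand. Under $\ell$ adaptive replacements, the same algorithm has ratio $O(\alpha+\rho(\ell\log(nN)))$, where $n$ is the horizon and $N$ is the number of possible requests. We show that the dependence on $N$ cannot be removed.

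## 1 INTRODUCTION

Historical data is a natural form of advice for an online algorithm. In the single-sample model, request $i$ is drawn from an unknown distribution $D_i$, and the algorithm receives one independent draw from each $D_i$ in advance. This is enough to beat worst-case lower bounds for covering problems (Gupta et al., 2024) and for load balancing (Faw et al., 2026). These guarantees assume that the sample is exact.

Anonymous (2027) showed that, for metric facility location, $\ell$ units of noise lead to the ratio $\Theta(\log\ell/\log\log\ell)$. The bound is the same whether the noise is a shift in the distributions or an adaptive corruption of the sample. It is also the worst-case ratio for $\ell$ clients. This raises two questions. Does a unit of noise always cost as much as one adversarial request? Are the two kinds of noise always equivalent?

Existing robust algorithms for covering buy a solution for part of the sample and then pay for what it misses. They rely on the fact that an earlier purchase never makes a later request harder to serve. Load balancing has no such property. Nothing can be bought in advance, and a few unexpected jobs change the state on which all later decisions depend. Nor can an algorithm simply ignore its state. For $m$ jobs with two random choices among $m$ machines, looking at the loads is what reduces the makespan from order $\log m/\log\log m$ to order $\log\log m$ (Azar et al., 1999).

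We run a constant number of copies of a clean-sample algorithm and *steer their inputs*. Each copy receives a mixture of real requests, sampled requests and blanks, chosen online so that its cost stays within a budget. All but $O(\ell)$ real requests, in expectation, reach some copy. The rest go to a worst-case algorithm.

**Our Contributions.**

- **Optimal Robust Algorithm.** For every subadditive problem, ROBUST-STEER has ratio $O(\alpha+\rho(\ell))$ under distributional noise and adaptive deletions, and this is optimal (Theorem 3.1). The statement holds separately for each metric, set system or machine environment. Adaptive replacements lose a factor $\log(nN)$ inside $\rho$.
- **Steering Inequality.** We show that one sample suffices to steer an online sequence into an *arbitrary* target set, with an exponential tail on the number of problematic rounds (Lemma 3.2).
- **Separation of the Noise Models.** We construct non-metric facility location instances on which distributional error $\ell$ permits a constant ratio, while $\ell$ adaptive replacements force a ratio of $\Omega(\ell^{1/4})$ (Theorem 4.1).
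- **Load Balancing.** On $m$ unrelated machines with jobs of size at most one, we obtain expected makespan $O(\log(2+\ell))\cdot(\mathbb E[\mathrm{OPT}]+\log m)$ under distributional error $\ell$, in expected polynomial time. The logarithmic growth in $\ell$ is necessary (Corollary B.1).

### 1.1 RELATED WORK

**Online algorithms with samples.** Argue et al. (2022) study algorithms that see a random fraction of their input. Gupta et al. (2024) introduced the simulation of an online covering algorithm on the sample. Faw et al. (2026) use such a simulation for allocation problems, substituting each real request for its sample. Ghuge et al. (2025) give single-sample and robust algorithms for welfare maximization with large budgets.

**Robustness for covering problems.** The closest results are those of Anonymous (2027) and Hebbar et al. (2026). The latter give tight bounds for set cover, covering integer programs, facility location and Steiner tree when a random fraction of the input is revealed with corruptions. Both papers analyze the sample up to its first corrupted entry. Their problem-specific bounds for replacements have no dependence on $N$, and we do not subsume them.

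Ameli et al. (2026) obtain ratio $O(\rho(\eta))$ for every covering problem, given a predicted request set with $\eta$ errors. Even a clean sample can have $\eta=\Theta(n)$. From these works we take the idea of unlocking more of the advice as a worst-case algorithm spends more.

**Concentration of measure.** Talagrand (1995, Section 3.1) proved that a random point of a product space is covered by two points of any large set, apart from a number of coordinates with an exponential tail. Etesami et al. (2020) steer a sequence online into a large set by changing about $\sqrt n$ coordinates, using repeated sampling from the distribution. Lemma 3.2 is inspired by both results. The additional difficulty here is that the same sample must guide all $n$ decisions.

**Robust statistics.** Blanc & Valiant (2025) relate adaptive and oblivious corruptions, with an overhead that depends on the domain size. Larsen et al. (2026) show that adaptively inserted, correctly labeled examples can hurt optimal learners. Theorem 4.1 exhibits a related effect for competitive ratios.

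**Roadmap.** Section 2 defines the model. Section 3 presents and analyzes the algorithm. Section 4 proves the separation, and Section 5 concludes. Section A contains the matching lower bound and the efficient implementation, and Section B treats load balancing.

## 2 PRELIMINARIES

An online problem has a finite request set $V$ of size $N\ge2$. It contains a null request $\bot$ that needs no service. A *solution* is a sequence of *steps*, each consisting of a non-null request and an action that serves it. The cost of a solution lies in $[0,\infty]$, is zero for the empty solution, and does not decrease when a step is appended. Data known in advance, such as a metric or a set system, is part of the problem. We write $\mathrm{OPT}(Y)$ for the minimum cost of serving a sequence $Y$, and assume it is finite.

**Definition 2.1** (Subadditivity). Suppose several solutions are extended in an arbitrary interleaving, and some steps are *marked* when they are made. The problem is *subadditive* if there is an online *merging rule* with the following property. It immediately chooses an action for each marked request, and its cost is at most the total cost of the solutions that contain a marked step.

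If the cost is a monotone subadditive function of the multiset of steps, the rule copies the marked actions. This covers set cover, network design, facility location, congestion minimization, and load balancing under any monotone norm. For bin packing, or for coloring requested vertices of a graph, the rule gives each solution its own bins or colors.

Merging two optimal solutions shows that

$$Y_i\in\{Y_i',Y_i'',\bot\}\text{ for all }i\quad\Longrightarrow\quad \mathrm{OPT}(Y)\le \mathrm{OPT}(Y')+\mathrm{OPT}(Y''). \tag{1}$$

In particular, OPT is monotone under taking subsequences. A request of optimal cost zero can be merged in for free, so we treat it as null. By scaling, every other request has optimal cost at least $1$.

The input is $X=(v^1,\dots,v^n)$, where the $v^i\sim D_i$ are independent and the distributions $D_i$ on $V$ are unknown. The algorithm first receives an indexed sample $\hat X\in V^n$. It has ratio $R$ if its expected cost is at most $R\cdot\mathbb E[\mathrm{OPT}(X)]$. We allow the following two forms of noise simultaneously.

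**Distributional Noise.** A sequence $\tilde X=(\tilde v^1,\dots,\tilde v^n)$ is drawn from $\hat D_1\times\dots\times\hat D_n$, independently of $X$, where $\sum_i\|D_i-\hat D_i\|_1\le\ell$.

**Adversarial Noise.** An adversary sees $\tilde X$ and $X$, but not the algorithm's coins. It produces $\hat X$ by changing at most $\ell_{\rm del}$ entries of $\tilde X$ to $\bot$ and replacing at most $\ell_{\rm rep}$ further entries arbitrarily.

**Benchmarks.** Let $\alpha$ be the optimal ratio without noise, achieved by an algorithm $\mathcal A$. For $1\le k\le n$, let $\rho(k)$ be the optimal randomized ratio on arbitrary sequences of at most $k$ requests, with no sample and an oblivious adversary. If these infima are not attained, we lose a factor of two. Other arguments of $\rho$ are rounded up and truncated to $[1,n]$. Splitting a sequence into blocks of length $k$ gives

$$\rho(z)\le(1+z/k)\,\rho(k)\qquad\text{for integers } z\ge0,\ k\ge1. \tag{2}$$

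**Lemma 2.2** (Unknown length). *There is an algorithm $\mathcal B$ that is $4\rho(k)$-competitive on $k$ requests, simultaneously for all $k\le n$.*

*Proof.* Let $k_j$ be the largest $k\le n$ with $\rho(k)\le2^j$. It exists because $\rho(1)=1$. For $j=0,1,\dots$, give the next $k_j$ requests to a fresh optimal algorithm for that length, and merge the solutions. If a sequence of length $k$ ends in block $j\ge1$, then $k>k_{j-1}$, so $\rho(k)>2^{j-1}$. The ratio is at most $\sum_{i\le j}2^i\le4\rho(k)$. □

## 3 ROBUST ALGORITHM FOR SUBADDITIVE PROBLEMS

**Theorem 3.1** (Price of noise). *For every subadditive problem, ROBUST-STEER has competitive ratio*

$$O(\alpha+\rho(L)),\qquad L:=\lceil 1+\ell+\ell_{\rm del}+\ell_{\rm rep}\ln(nN)\rceil,$$

*without knowing the noise parameters. Every algorithm, even one that knows them, has ratio*

$$\Omega\big(\alpha+\rho(1+\ell+\ell_{\rm del}+\ell_{\rm rep})\big).$$

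*The constants are absolute. In particular, the bounds match when $\ell_{\rm rep}=0$.*

Since $\alpha\le\rho(n)$, the ratio never exceeds the worst-case ratio by more than a constant factor. We prove the upper bound in this section and the lower bound in Section A. Constants are not optimized.

### 3.1 THE ROBUST-STEER ALGORITHM

For a sequence $s$, let $\mathrm{thin}(s)$ be obtained by independently changing each entry to $\bot$ with probability $1/2$. Define $\varphi(z)=e^{-2/z}$ on $(0,1]$ and $\varphi(0)=0$. This function is at most $1$, and it is convex because $\varphi''(z)=4(1-z)z^{-4}e^{-2/z}$. Its particular form is chosen for the efficient implementation.

**Steering walk.** The walk is given a target set $G\subseteq V^n$ and a sequence $s\in V^n$. It receives $x\in V^n$ online and outputs $y\in V^n$ online. For a prefix $y_{\le i}$, define

$$\Phi(y_{\le i}):=\Pr\big[(y_{\le i},\mathrm{thin}(s_{>i}))\in G\big],\qquad W(y_{\le i}):=\varphi(\Phi(y_{\le i})).$$

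The probability is over the thinning alone. Write $\Phi_i$ and $W_i$ for the values after $i$ rounds.

In round $i$ there are three options for $y_i$: the *online option* $x_i$, the *sample option* $s_i$, and the *null option* $\bot$. They count as distinct even if their values coincide. Let $w_x,w_s,w_\bot$ be the values of $W$ that they would produce, and set

$$T_i:=\tfrac14w_x^2+\tfrac14w_s^2+\tfrac12w_\bot^2.$$

The walk takes the three options with probabilities $w_x^2/(4T_i)$, $w_s^2/(4T_i)$ and $w_\bot^2/(2T_i)$. The round is *bad* if the online option has probability less than $1/16$.

The value $\Phi_{i-1}$ is the average of the values of $\Phi$ after the sample and null options. Convexity therefore gives

$$W_{i-1}\le (w_s+w_\bot)/2. \tag{3}$$

If $\Phi_0>0$, it follows by induction that every $T_i$ and $W_i$ is positive. The walk is then well defined, and **its output lies in $G$ for every $x$**.

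**Coupled walks.** We run 16 walks on the same $(G,s,x)$, coupled by systematic sampling (Madow, 1949). In each round, lay out consecutive half-open intervals, starting at $0$, whose lengths are the walks' probabilities of taking the online option. Draw $u$ uniformly from $[0,1)$. A walk takes the online option if its interval meets $u+\mathbb Z$. Otherwise it chooses between the other options with their conditional probabilities.

Each walk on its own has the law described above. If the round is bad for none of them, the intervals cover $[0,1)$, so some walk takes the online option.

**Engines.** For each $b\in\{1,2,4,\dots\}$, a subroutine called *engine $b$* proceeds as follows, with its own coins.

1. *Filter.* Obtain $Y$ from $\hat X$ by changing as few entries as possible to $\bot$, subject to $\mathrm{OPT}(Y)\le b$. Draw $s=\mathrm{thin}(Y)$.
2. *Train.* Draw independent uniform classes $c_1,\dots,c_n\in\mathbb Z_4$ and coins $\omega$ for $\mathcal A$. For $h\in\mathbb Z_4$, let $t^h_i=s_i$ if $c_i-h\in\{2,3\}$, and $t_i^h=\bot$ otherwise. Let $\mathcal A^h$ be $\mathcal A$ with sample $t^h$ and coins $\omega$, and let
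$$G^h:=\{y\in V^n:\mathcal A^h\text{ has cost at most }16\alpha b\text{ on }y\}.$$
3. *Test.* Draw a fresh copy of $\mathrm{thin}(s)$. Unless it lies in all four sets $G^h$, return to step 2.
4. *Steer.* For each $h$, run 16 coupled walks on $(G^h,s,x^h)$, where
$$x^h_i=\begin{cases}v^i&\text{if }c_i=h,\\ \bot&\text{if }c_i=h+1,\\ s_i&\text{otherwise.}\end{cases}$$
Feed the output of each walk to its own copy of $\mathcal A^h$.

If one of the walks with $h=c_i$ takes the online option in round $i$, its copy of $\mathcal A^h$ makes a step for $v^i$. The engine *offers* this step. Otherwise it *declines* round $i$.

Given $s$, the sequence $t^h$ and the test sequence are independent draws from one product distribution, whose expected optimum is at most $b$. By the guarantee of $\mathcal A$, Markov's inequality and a union bound, each test succeeds with probability at least $3/4$. Given also $(c,\omega)$, it succeeds with probability at most $\Phi_0^h:=\Pr[\mathrm{thin}(s)\in G^h]$.

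Hence, given $s$, the accepted pair $(c,\omega)$ has density at most $\frac43\Phi_0^h\le\frac43$ with respect to a fresh pair. In particular, $\Phi_0^h>0$ almost surely, and

$$\mathbb E[1/\Phi_0^h\mid s]\le 4/3. \tag{4}$$

Thus engine $b$ maintains 64 solutions, each of cost at most $16\alpha b$.

**Online phase.** Start at level $b=1$ with a fresh copy of $\mathcal B$. When a non-null request $v^i$ arrives:

1. If some engine $b'\le b$ offers a step, mark one such step and end the round.
2. Otherwise, give $v^i$ to the current copy of $\mathcal B$. If its cost stays at most $\alpha b$, mark its step and end the round.
3. Otherwise, discard that step, double $b$, start a fresh copy of $\mathcal B$, and return to step 1.

The merging rule turns the marked steps into actual actions. An engine is constructed when its level is reached, by replaying the past input.

### 3.2 STEERING GUARANTEE

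The prefix built by a walk depends on the future entries of $s$. Conditioned on that prefix, $s_i$ and $x_i$ are no longer exchangeable. The proof avoids this conditioning by fixing the entire output first and averaging over the sample afterwards.

**Lemma 3.2** (Steering inequality). *Fix any $G\subseteq V^n$. Suppose the pairs $(s_i,x_i)$ are independent, and each has the same law as $(x_i,s_i)$. If $M$ is the number of bad rounds of the walk, then*

$$\mathbb E\big[W_0^2\,e^{M/32}\big]\le1,$$

*where the integrand is zero when $W_0=0$.*

*Proof.* For round $i$, define

$$R_i:=\frac12\Big(\frac{w_x+w_\bot}{2}\Big)^2+\frac12\Big(\frac{w_s+w_\bot}{2}\Big)^2.$$

**One round.** Expanding the squares gives

$$T_i-R_i=\tfrac18\big[(w_x-w_\bot)^2+(w_s-w_\bot)^2\big]\ge0.$$

The quantity $\sqrt{T_i}$ is the norm of $(w_x,w_s,w_\bot)$ in $L^2$ with weights $(\frac14,\frac14,\frac12)$. By the triangle inequality,

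$$\sqrt{T_i}\le w_x+\sqrt{\tfrac14(w_s-w_x)^2+\tfrac12(w_\bot-w_x)^2}\le w_x+\sqrt{8(T_i-R_i)}.$$

The second step uses $(w_s-w_x)^2\le2(w_s-w_\bot)^2+2(w_\bot-w_x)^2$. In a bad round, $w_x<\sqrt{T_i}/2$. Then $T_i-R_i>T_i/32$, and so $T_i/R_i\ge e^{1/32}$. It therefore suffices to prove

$$\mathbb E\Big[W_0^2\prod_{i=1}^n\frac{T_i}{R_i}\Big]\le1. \tag{5}$$

**Fixing the output.** Condition on the unordered pairs, and name their elements $u_i^0,u_i^1$. We can write $s_i=u_i^{\sigma_i}$ and $x_i=u_i^{1-\sigma_i}$ with independent fair bits $\sigma_i$. Put $u_i^*=\bot$, and describe the walk's choices by $z\in\{0,1,*\}^n$, so that $y_i=u_i^{z_i}$. Let $\pi(0)=\pi(1)=\frac14$ and $\pi(*)=\frac12$.

Given $\sigma$, the probability of $z$ is $\prod_i\pi(z_i)W_i^2/T_i$. The left side of (5) thus equals

$$\sum_z\Big(\prod_i\pi(z_i)\Big)\ \mathbb E_\sigma\Big[W_n^2\prod_{i=1}^n\frac{W_{i-1}^2}{R_i}\Big]. \tag{6}$$

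Here $0/0=0$. By (3), $R_i=0$ implies $W_{i-1}=0$.

**Averaging over the sample.** Fix $z$. Then $W_{i-1}$ depends only on $\sigma_i,\dots,\sigma_n$. Since $R_i$ is symmetric in $w_x$ and $w_s$, it depends only on $\sigma_{i+1},\dots,\sigma_n$. Averaging the square of (3) over $\sigma_i$ gives

$$\mathbb E_{\sigma_i}[W_{i-1}^2]\le R_i.$$

In (6), bound $W_n$ by $1$ and integrate out $\sigma_1,\sigma_2,\dots,\sigma_n$ in that order. When $\sigma_i$ is integrated, the only remaining factor that depends on it is $W_{i-1}^2/R_i$, whose average is at most $1$. Every expectation in (6) is therefore at most $1$. The coefficients sum to $1$, which proves (5). □

### 3.3 ROBUSTNESS ANALYSIS

Following Anonymous (2027), write $D_i=P_i+Q_i$ and $\hat D_i=P_i+\hat Q_i$, where $P_i=\min\{D_i,\hat D_i\}$ pointwise. View each draw as first selecting one of the two parts. Let $J$ be the set of indices at which $v^i$ comes from $Q_i$ or $\tilde v^i$ comes from $\hat Q_i$. Then $\mathbb E|J|\le\ell$.

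Let $\mathcal H$ consist of $J$, the ordered pairs $(\tilde v^i,v^i)$ for $i\in J$, and the unordered pairs for $i\notin J$. Outside $J$, both draws come from the normalization of $P_i$. Given $\mathcal H$, these pairs are therefore ordered independently and uniformly.

Let $\Gamma$ be the maximum of $\mathrm{OPT}(X)$ over these orderings. Let $b^*$ be the least power of two that is at least $\max\{1,\Gamma\}$. Both are determined by $\mathcal H$. Finally, let $Z$ be the number of rounds declined by engine $b^*$.

**Lemma 3.3** (Few declined rounds). *We have*

$$\mathbb E[Z\mid\mathcal H]=O\big(1+|J|+\ell_{\rm del}+\ell_{\rm rep}\ln(nN)\big).$$

*Proof.* Condition on $\mathcal H$ throughout, and consider engine $b^*$.

**The filter changes few entries.** Blank the replaced entries of $\hat X$ and those indexed by $J$. What remains is a subsequence of the input obtained by reversing every pair outside $J$. Its optimum is at most $\Gamma\le b^*$. The filter thus changes at most $|J|+\ell_{\rm rep}$ entries.

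**A symmetric reference experiment.** Fix $h$ and one of its walks. Let $a_i$ indicate that $c_i-h\in\{2,3\}$. Let $x_i'=v^i$ if $c_i-h\in\{0,2\}$, and $x_i'=\bot$ otherwise. Then

$$(t_i^h,x_i^h)=\begin{cases}(s_i,s_i)&\text{if }a_i=1,\\(\bot,x_i')&\text{if }a_i=0.\end{cases} \tag{7}$$

So $(s,x',a,\omega)$ determines the inputs of the walk. For a fresh pair $(c,\omega)$, the bits $a_i$ are independent and fair, and $x'$ is an independent copy of $\mathrm{thin}(X)$.

For $v\in V$, let $\nu_v$ be the law that outputs $\mathrm{thin}(v)$ with probability $n/(n+1)$ and a uniform element of $V$ otherwise. In the reference experiment, order *all* $n$ pairs $(\tilde v^i,v^i)$ independently and uniformly. Then draw $s_i\sim\nu_{\tilde v^i}$ and $x_i'\sim\nu_{v^i}$ independently, draw fresh $a$ and $\omega$, and run the walk defined by (7).

In this experiment, condition on $a$, on $\omega$, and on the values $s_i$ with $a_i=1$. This fixes $G^h$, and the pairs $(s_i,x_i^h)$ are independent and exchangeable. Lemma 3.2 gives

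$$\mathbb E_{\rm ref}\big[W_0^2e^{M/32}\big]\le1. \tag{8}$$

**Comparing the experiments.** The following inequalities hold pointwise, where $\mu$ is any distribution on $V$:

$$\mathrm{Law}(\mathrm{thin}(v))\le(1+\tfrac1n)\nu_v,\qquad \delta_\bot\le2(1+\tfrac1n)\nu_v,\qquad \mu\le(n+1)N\,\nu_v.$$

Condition further on $(\tilde X,X,\hat X)$. Replacing the accepted $(c,\omega)$ by a fresh pair costs a factor $4/3$. Apply the first inequality to every coordinate of $x'$. For the coordinates of $s$, apply:

- the third inequality at the replaced indices;
- the second at the other indices blanked by the adversary or the filter, of which there are at most $\ell_{\rm del}+|J|+\ell_{\rm rep}$;
- the first at all remaining indices, where $Y_i=\tilde v^i$.

The resulting bound does not depend on $\hat X$. Moreover, the law of $(\tilde X,X)$ is at most $2^{|J|}$ times its reference law. Hence the law of $(s,x',a,\omega)$ is at most

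$$\Lambda:=\tfrac43\,e^2\cdot 2^{\,2|J|+\ell_{\rm del}+\ell_{\rm rep}}\,\big((n+1)N\big)^{\ell_{\rm rep}}$$

times its reference law.

The walk follows the same rule in both experiments, so (8) gives $\mathbb E[W_0^2e^{M/32}]\le\Lambda$. Since $W_0^2=e^{-4/\Phi_0^h}$, Jensen's inequality and (4) yield

$$\mathbb E[M]\le32\big(\ln\Lambda+\mathbb E[4/\Phi_0^h]\big)\le32\big(\ln\Lambda+\tfrac{16}{3}\big).$$

Every declined round is bad for at least one of the 64 walks. Summing over them proves the lemma. □

The amount of noise may be correlated with the optimum. The next lemma controls this correlation. Its last step is the argument of Anonymous (2027, Lemma B.3).

**Lemma 3.4** (Cost scale). *We have $\mathbb E[\Gamma]\le2\,\mathbb E[\mathrm{OPT}(X)]$ and $\mathbb E[|J|\,\Gamma]\le2(1+2\ell)\,\mathbb E[\mathrm{OPT}(X)]$.*

*Proof.* Obtain $X'$ from $\tilde X$ by redrawing, from the normalization of $Q_i$, every entry that came from $\hat Q_i$. Then $X'$ has the law of $X$ and agrees with $\tilde X$ outside $J$. By (1), $\Gamma\le\mathrm{OPT}(X)+\mathrm{OPT}(X')$. This gives the first bound.

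Let $U$ be either $X$ or $X'$, and put $\xi_i=\mathbf 1\{i\in J\}\cdot\mathrm{OPT}(U_i)$. The pairs $(U_i,\mathbf 1\{i\in J\})$ are independent over $i$. Using $\mathrm{OPT}(U)\le\mathrm{OPT}(U_{-i})+\mathrm{OPT}(U_i)$ for each $i\in J$, we get

$$\mathbb E[|J|\,\mathrm{OPT}(U)]\le\ell\,\mathbb E[\mathrm{OPT}(U)]+\sum_i\mathbb E[\xi_i].$$

For $t\ge0$, let $f(t)=\sum_i\Pr[\xi_i>t]\le\ell$. By independence,

$$\Pr[\max_i\xi_i>t]\ge1-e^{-f(t)}\ge \frac{f(t)}{1+\ell}.$$

Integrating over $t$ gives $\sum_i\mathbb E[\xi_i]\le(1+\ell)\mathbb E[\max_i\xi_i]\le(1+\ell)\mathbb E[\mathrm{OPT}(U)]$. Adding the bounds for $X$ and $X'$ completes the proof. □

*Proof of the upper bound in Theorem 3.1.* Let $\bar b$ be the final level. Level $b$ contributes 64 solutions of cost at most $16\alpha b$ and one of cost at most $\alpha b$. The merged solution therefore costs $O(\alpha\bar b)$.

**The final level.** Condition on $\mathcal H$, $X$, $\hat X$ and the coins of all engines. Suppose a level $b\ge b^*$ is reached, and condition on the history up to that moment.

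The remaining requests declined by all engines up to $b$ form a fixed subsequence of $X$ of length at most $Z$. The level is left only if the fresh copy of $\mathcal B$ costs more than $\alpha b$ on this subsequence. By Lemma 2.2 and Markov's inequality, this has probability at most $4\rho(Z)\Gamma/(\alpha b)$.

Let $b_0$ be the least power of two that is at least $\max\{b^*,16\rho(Z)\Gamma/\alpha\}$. Each level $b\ge b_0$, once reached, is left with probability at most $1/4$. The conditional expectation of $\bar b$ is thus at most $b_0\sum_{j\ge0}2^j4^{-j}=2b_0$.

**Taking expectations.** If $\Gamma=0$, the input is null and the algorithm pays nothing. Otherwise $\Gamma\ge1$ and $b^*\le2\Gamma$. By (2), the expected cost is at most a constant times

$$\mathbb E\big[(\alpha+\rho(Z))\,\Gamma\big]\le(\alpha+\rho(L))\,\mathbb E[\Gamma]+\frac{\rho(L)}{L}\,\mathbb E[Z\,\Gamma].$$

Since $\Gamma$ is determined by $\mathcal H$, Lemmas 3.3 and 3.4 give $\mathbb E[Z\Gamma]=O(L)\,\mathbb E[\mathrm{OPT}(X)]$. Together with the bound on $\mathbb E[\Gamma]$, this proves the upper bound. □

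## 4 SEPARATING THE NOISE MODELS

The proof of Lemma 3.3 charges a deletion $O(1)$ bits of information and a replacement $O(\log(nN))$ bits. We now show that replacements really can be much more harmful.

**Theorem 4.1** (Separation). *For all integers $g\ge2$ and $K\ge4g$, there is a non-metric facility location instance with horizon $n=g^3K$ such that:*

1. *$\alpha=O(1)$ and $\rho(n/g)=1$;*
2. *with $\ell_{\rm rep}=g^4$ and no other noise, every algorithm has ratio at least $g/4$, even if the adversary does not see $X$.*

By Theorem 3.1, these instances have constant ratio under distributional error or deletions up to $n/g$, which can be arbitrarily larger than $g^4$. Letting $K$ grow also rules out any general upper bound of the form $O(\alpha+\rho(f(\ell_{\rm rep})\,n^{1-\varepsilon}))$, for every function $f$ and every $\varepsilon>0$.

*Proof.* Fix a prime $q\ge8g$. Put $d=g^2K+K+1$ and $\lambda=g/n=1/(g^2K)$.

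A client is a triple $(t,x,a)$ with $t\in[g]$, $x,a\in\mathbb F_q^d$ and $\langle a,x\rangle=0$. One facility is free and has connection cost $\lambda$ to every client. Every other facility costs $1$ and is a tuple $(A_1,\dots,A_g)$ of subsets of $\mathbb F_q^d$, each of size at most $K$. It *fits* $(t,x,a)$ if $a\in A_t$ and $x$ is orthogonal to all of $A_t$. Its connection cost is zero for clients it fits and infinite for the others.

On at most $n/g$ clients, using only the free facility costs at most $1$ and is optimal. Hence $\rho(n/g)=1$.

**Clean samples.** We use a sample-compression argument (Littlestone & Warmuth, 1986). Compute an optimal solution on the sample. In each of its paid facilities, keep in $A_t$ only those vectors $a$ that occur in a sample client $(t,x,a)$ assigned to that facility. The facility still fits its clients. Open these facilities, and send every online client they do not fit to the free facility.

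Condition on the unordered pairs $\{\tilde v^i,v^i\}$. Each facility we open is specified by at most $gK$ of the $2n$ clients. It therefore belongs to a fixed family of size at most $H:=(2eg^2)^{gK}$. Note that $\lambda\ln(2H)=O(1)$.

For a fixed list of $j$ facilities from this family, let $u$ and $\tilde u$ count the non-null input and sample clients that none of them fits. Then $\mathbb E[(3/2)^{u-2\tilde u}]\le1$, because each pair independently contributes a factor $1$, $\frac23$ or $\frac12(\frac32+\frac49)$. Sum this inequality over all lists, with weights $(2H)^{-j}$. For the list that the algorithm chooses, we obtain

$$\mathbb E\big[(3/2)^{u-2\tilde u}(2H)^{-j}\big]\le2.$$

By Jensen's inequality, $\mathbb E[u]\le2\mathbb E[\tilde u]+O(1+\mathbb E[j]\ln(2H))$. Since $j+\lambda\tilde u\le\mathrm{OPT}(\tilde X)$, the conditional expected cost is

$$\mathbb E[j+\lambda u]=O\big(\mathbb E[\mathrm{OPT}(\tilde X)]+\lambda\big).$$

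If all $2n$ clients are null, the cost is zero. Otherwise $\lambda\le\mathrm{OPT}(X)+\mathrm{OPT}(\tilde X)$. Removing the conditioning gives $\alpha=O(1)$.

**The hard input.** The input has $g$ consecutive, independently constructed stages. For stage $t$, choose a uniformly random linearly independent list $a_1,\dots,a_K$. The stage has $g^2$ rounds of each *type* $j\in[K]$. A round of type $j$ produces $(t,x,a_j)$, with $x$ uniform among the vectors orthogonal to the whole list. One facility fits all clients of all stages, so $\mathrm{OPT}(X)\le1$.

In each stage, the adversary chooses a uniform set $I\subseteq[K]$ of size $g$. Let $U$ be the space orthogonal to that stage's $g^2K$ sample points, so $\dim U\ge K+1$. The adversary redraws $(a_j)_{j\in I}$ uniformly from $U$, subject to the list remaining independent. Call the new list $\hat a$. It replaces $a_j$ by $\hat a_j$ in all samples of type $j\in I$. Over all stages, this changes at most $g^4$ entries.

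Given the sample points, the original list is uniform among independent lists in $U$. The redrawing preserves this law for each fixed $I$. Therefore **$I$ is independent of the corrupted sample**.

For $j\in I$, the vector $\hat a_j$ is uniform on $U\setminus\mathrm{span}\{a_i:i\notin I\}$. It lies in the span of the original list with probability at most $q^K/|U|\le1/q$. If it does not, it is orthogonal to a fresh input point of the stage with probability $1/q$.

Call an input client *exceptional* if its type lies in $I$, or if its point is orthogonal to some $\hat a_j$ with $j\in I$. Each client is exceptional with probability at most $g/K+2g/q\le1/2$.

**The cost of a stage.** Let $C$ be the algorithm's expected total cost. Everything it sees before stage $t$ is independent of that stage's set $I$. Consider a paid facility opened before the stage, and put $B=\{j:\hat a_j\in A_t\}$ and $p=|B|/K$.

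If this facility fits a non-exceptional client of type $j$, then $j\in B$ and $B\cap I=\varnothing$. The expected fraction of the stage's clients that are non-exceptional and fit by it is therefore at most $p(1-p)^g\le1/g$. At most $C$ paid facilities are opened in expectation. So the expected fraction of clients fit by no earlier facility is at least $1/2-C/g$.

During the stage, the algorithm either opens a facility at cost $1$, or pays $\lambda$ for each such client. The stage has $1/\lambda$ clients, so in both cases it pays at least this fraction. Summing over the stages gives $C\ge g/2-C$, and hence $C\ge g/4$. By averaging, this bound holds for some fixed choice of the lists, which defines a product distribution. □

## 5 CLOSING REMARKS

For every subadditive online problem, distributional noise and adaptive deletions cost as much as the same number of adversarial requests, up to an absolute constant. Any improvement in the clean single-sample ratio therefore carries over to these noise models. Adaptive replacements obey the same bound up to a factor $\log(nN)$ in their number, and some dependence on $N$ is unavoidable. It remains open whether that dependence is needed for load balancing. Our walk also needs to know which sample belongs to which round, and we do not know whether this can be avoided.

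## A OMITTED PROOFS FROM SECTION 3

*Proof of the lower bound in Theorem 3.1.* The noise parameters are upper bounds, so clean instances are allowed and the ratio is at least $\alpha$.

For the other term we hide a hard input, as in Gupta et al. (2024) and Anonymous (2027). Put $k=\min\{n,\lfloor\ell/2\rfloor+\ell_{\rm del}+\ell_{\rm rep}\}$. Take any sequence of at most $k$ requests, pad it with $\bot$, and let the $D_i$ be the corresponding point masses. Each sample entry can be turned into $\bot$ by distributional error $2$, by one deletion, or by one replacement.

The algorithm then sees the same sample for all these sequences, so its ratio is at least $\rho(k)$. By (2), $\rho(k)=\Omega(\rho(1+\ell+\ell_{\rm del}+\ell_{\rm rep}))$. □

An *approximate filter* takes $(\hat X,b)$ and returns a subsequence of optimum at most $\beta b$, for a constant $\beta$. It may blank at most $\beta$ times as many entries as the exact filter.

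**Proposition A.1** (Running time). *Suppose that costs, the merging rule and an approximate filter are computable in polynomial time. Let $\mathcal A$ be a polynomial-time algorithm with clean ratio $\alpha$. Let $\mathcal B$ be a polynomial-time algorithm with ratio $O(\rho(k))$ on $k$ requests for every $k$, where $\rho$ satisfies (2). Then the upper bound of Theorem 3.1 holds, with these $\alpha$ and $\rho$, in expected polynomial time.*

*Proof.* Use the threshold $16\alpha\beta b$ in the definition of $G^h$. The approximate filter then changes only constants in the analysis. Training takes at most $4/3$ trials in expectation, and $1+\log_2\bar b$ engines are built. It remains to approximate the walks. Let $\varepsilon=1/(Cn^2)$ for a large constant $C$.

**The values $\Phi_i$ stay polynomially large.** By (4), $1/\Phi_0\le1/\varepsilon$ except with probability $O(\varepsilon)$. Except with probability $O(n\varepsilon)$, an exact walk only takes options of probability at least $\varepsilon$. By (3), $T_i\ge W_{i-1}^2/4$, so each such step has $W_i^2\ge\varepsilon W_{i-1}^2/4$. Since $W_i^2=e^{-4/\Phi_i}$, all $\Phi_i$ are then at least $\eta$, where

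$$1/\eta:=1/\varepsilon+n\ln(4/\varepsilon)=\mathrm{poly}(n).$$

**Estimating one round.** Estimate each of the three candidate values of $\Phi$ within $\varepsilon\eta^2$, with failure probability at most $\varepsilon$. This takes $\mathrm{poly}(n)$ runs of $\mathcal A^h$ on random completions, and needs no new samples.

If $\Phi_{i-1}\ge\eta$, some candidate is at least $\eta$. A candidate below $\eta/2$ then has probability $O(e^{-2/\eta})=O(\varepsilon)$ under both the true and the estimated weights. For every other candidate, the exponent $-4/\Phi$ changes by $O(\varepsilon)$. Thus all transition probabilities change by $O(\varepsilon)$. The joint law of the 16 coupled choices also changes by $O(\varepsilon)$ in total variation.

The exact and approximate engines can therefore be coupled to agree with probability $1-O(n\varepsilon)\ge1-1/n$, for every fixed sample and input. Make the approximate engine abandon a solution rather than exceed its cost threshold. The cost bound for each level then still holds with certainty. Since $Z\le n$, the bound in Lemma 3.3 grows by at most $1$. □

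## B LOAD BALANCING

On $m\ge3$ unrelated machines, each job has a processing time on each machine, taken from a finite subset of $(0,\infty]$. The cost is the makespan. Let $L$ be as in Theorem 3.1.

**Corollary B.1.**

1. *If $\ell_{\rm rep}=0$, the optimal ratio is $\Theta(\alpha+\log(1+\min\{L,m,n\}))$.*
2. *If all finite processing times are at most $1$, an expected polynomial-time algorithm has expected makespan $O(\log(1+L))\cdot(\mathbb E[\mathrm{OPT}(X)]+\log m)$. A factor $\Omega(\log\ell)$ is necessary when $\ln^2m\le\ell\le\min\{m,n\}$.*

*Proof.* **Worst-case ratio.** Aspnes et al. (1997) give a polynomial-time $O(\log m)$-competitive algorithm. With $k<m$ jobs, restrict each job to its $k$ fastest machines. This does not increase the optimum, because a job placed elsewhere can move to one of these machines that no other job uses. At most $k^2$ machines are then relevant, and they can be named as they appear. Hence $\rho(k)=O(\log(1+\min\{k,m\}))$.

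For the lower bound we use the nested instance of Azar et al. (1995). Order $m'$ machines at random. For $j=m',\dots,1$, release $B$ unit jobs that can run only on the first $j$ machines. The optimum is $B$. In phase $j$, the first machine is uniform among the $j$ allowed ones, given everything seen so far. Its expected final load is therefore $B\sum_{j\le m'}1/j$. Taking $B=1$ and applying Theorem 3.1 proves part 1.

Now take $B=\lceil\ln m\rceil$ and $m'=\lfloor\ell/(2B)\rfloor$, which is $\Omega(\sqrt\ell)$ for large $\ell$ in the stated range. Hiding these jobs as in Section A proves the lower bound in part 2.

**A clean algorithm for small jobs.** We give a coarse version of the method of Faw et al. (2026). Order the indices uniformly at random, and treat the two halves separately.

Process the samples of one half in order. Let $S$ be their load vector so far, and let $w_t$ be the probability vector proportional to $(e^{S_j})_j$ before step $t$. Assign the $t$-th sample to a machine $j$ that minimizes $w_t(j)$ times its processing time. When the real job with the same index arrives, assign it by the same rule with the same $w_t$. Let $a_t$ and $a_t'$ be the load vectors of these two assignments.

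For any fixed probability vector $w$, the minimum weighted processing times of the jobs in $X$ sum to at most $\mathrm{OPT}(X)$. The $t$-th index is uniform among at least $n/2$ unused indices. Hence $\mathbb E\langle w_t,a_t\rangle\le(2/n)\,\mathbb E[\mathrm{OPT}(X)]$. The potential $\ln\sum_je^{S_j}$ grows by at most $(e-1)\langle w_t,a_t\rangle$ in step $t$. The expected sample makespan is therefore $O(\mathbb E[\mathrm{OPT}(X)]+\log m)$.

Given the earlier steps and the $t$-th index, $a_t(j)$ and $a_t'(j)$ are independent, lie in $[0,1]$, and have a common mean $\mu$. Thus

$$\mathbb E\big[(3/2)^{a_t'(j)-2a_t(j)}\big]\le(1+\mu/2)(1-5\mu/9)\le1.$$

Iterating over $t$, summing over machines and applying Jensen's inequality gives

$$\mathbb E\Big[\max_j\sum_t\big(a_t'(j)-2a_t(j)\big)\Big]=O(\log m).$$

The expected real makespan is therefore also $O(\mathbb E[\mathrm{OPT}(X)]+\log m)$.

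**Applying the reduction.** Add $\lceil\ln m\rceil$ to the cost of every nonempty schedule. The problem remains subadditive, and now $\alpha=O(1)$ and $\rho(k)=O(\log(1+k))$. Both are achieved in polynomial time, the latter through the blocks of Lemma 2.2.

Shmoys & Tardos (1993) show that if a schedule with makespan $T$ and total assignment cost $C$ exists, then one with makespan at most $2T$ and cost at most $C$ can be found in polynomial time. Give the real machines assignment cost zero, and add a dummy machine with processing time zero and assignment cost one. Blanking the jobs sent to the dummy machine gives an approximate filter. Proposition A.1 completes the proof. □
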